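# The Complexity of Metric and Bregman Projections onto Affine Subspaces in Terms of Type and Cotype

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the applications of an operator $A:X\to Y$ with condition number $\kappa$, and of its adjoint, that are needed to solve the minimum-norm problem for $Ax=y$ up to $\varepsilon$. Here $X$ and $Y$ are infinite-dimensional Banach spaces and all other computations are free. Let $\theta_X=1/t_X-1/c_X$, where $t_X$ and $c_X$ are the type and cotype indices of $X$. If $X$ is uniformly convex, $\theta_X>0$ and $\kappa$ exceeds a constant, then every method, even a randomized one, needs at least of order $\kappa\varepsilon^{-\theta_X}$ applications. If $X$ and $Y$ are UMD spaces and $X$ is $s$-smooth and $p$-convex with $s<p$, then a sequential subspace method needs $O(\kappa\varepsilon^{-(1/s-1/p)})$. For $X=Y=L_r$, $1<r<\infty$, $r\ne2$, the exact order is therefore $\kappa\varepsilon^{-|1/2-1/r|}$. We also prove that an $s$-smooth and a $p$-convex equivalent norm can always be replaced by one norm with both properties. Hence, for UMD spaces, $\theta_X$ is the infimum of the complexity exponents over all equivalent uniformly convex norms.

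**Key words.** metric projection, Bregman projection, sequential subspace optimization, information-based complexity, type and cotype, renorming.

**AMS classification.** 46B03, 46B07, 65J10, 65K10, 65Y20.

## 1. Introduction

Let $A:X\to Y$ be a bounded linear operator between real Banach spaces, with $X$ uniformly convex, and let $y\in\mathcal R(A)$. The minimum-norm solution $x^\dagger$ is the metric projection of the origin onto

$$M=\{x\in X\mid Ax=y\}.$$

SCHÖPFER, SCHUSTER, LOUIS [21] reduced metric and Bregman projections onto translates of nullspaces and ranges to Bregman projections onto such sets. They computed these by sequential subspace optimization and left convergence rates open. Regularizing and CG-like variants followed in [20, 8].

The experiments in [21] suggest that slow convergence need not come from ill-posedness. For a random $1000\times5000$ matrix and two search directions, the method took 22 iterations in the $\ell_{1.5}$-norm, 435 in the $\ell_{1.2}$-norm and 297 in the $\ell_{10}$-norm. One may ask whether a better method, or a better equivalent norm, removes the dependence on the geometry. To isolate this question we assume that the equation is well posed:

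$$\|A\|\le1,\qquad \operatorname{dist}(x,\mathcal N(A))\le\kappa\|Ax\|\quad\text{for all }x\in X.\tag{1.1}$$

We call $x$ *$\varepsilon$-optimal* if $\operatorname{dist}(x,M)\le\varepsilon$ and $\|x\|\le\|x^\dagger\|+\varepsilon$, and we normalize $1\le\|x^\dagger\|\le2$. The cost of a method is the number of applications of $A$ and $A^*$.

In Hilbert spaces the optimal cost is of order $\kappa\log(1/\varepsilon)$. See NEMIROVSKY [15] and, for randomized methods, DEREZIŃSKI, EPPERLY, MEYER [4] and SHAMIR [22]. We show that in Banach spaces the relevant quantity is the gap

$$\theta_X=\frac1{t_X}-\frac1{c_X}$$

between type and cotype. Let $X$ and $Y$ be infinite-dimensional. If $\theta_X>0$ and $\kappa$ exceeds a constant depending on $X$, the worst-case cost of every method is at least of order $\kappa\varepsilon^{-\theta_X}$. Since $\theta_X$ is an isomorphic invariant, no uniformly convex renorming restores linear convergence. If $X$ and $Y$ are UMD spaces, every exponent larger than $\theta_X$ is achieved in a suitable equivalent norm. For $X=L_r$, $r\ne2$, the exponent $\theta_X=|1/2-1/r|$ itself is achieved in the usual norm.

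The result for general UMD spaces needs one norm that is as smooth and as convex as the space allows. PISIER [17] provides two separate norms. The averaging method of ASPLUND [1] combines them with a loss in the exponents. Whether the loss can be avoided is a question raised in [19], and we know of no published answer. We prove that it can, in every Banach space.

Lower bounds for smooth convex minimization in $\ell_r$, such as those of GUZMÁN, NEMIROVSKI [7], hide the objective function from the method. They do not apply here, because our objective is a known norm. Closest to our lower bound is the work of BERG THOMSEN, DOIKOV [23] on quadratics regularized by a power of the Euclidean norm, and our instance for $L_r$, $r>2$, essentially has that form. XIN, DENG [24] treat $\ell_r$-regression for $r<2$ by Huber smoothing and prove a matching deterministic lower bound in their setting. For comparison with our upper bound, suppose that a bounded linear projection onto $\mathcal N(A)\subset L_r$, $r>2$, is available. Restarting the accelerated methods of NEMIROVSKII, NESTEROV [16] then leads to the exponent $(r-2)/(r+2)$, whereas the optimal one is $(r-2)/(2r)$.

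Section 2 collects the geometric tools and proves the renorming result (proposition 2.2). In section 3 we use the duality of Bregman projections from [21] to show that the unit ball of every infinite-dimensional uniformly convex space has an approximate edge (proposition 3.3). Section 4 turns edges into lower bounds. The subspace method is analyzed in section 5, and section 6 combines the results in theorem 6.1.

## 2. Smoothness, Convexity, Type and Cotype

We write $B_X$ for the closed unit ball, $\langle x^*|x\rangle$ for the dual pairing and $|\cdot|$ for Euclidean norms. Unspecified constants $C$ depend only on the spaces and exponents. Throughout, $1<s\le2\le p<\infty$.

A norm is *$s$-smooth* if its modulus of smoothness is at most $C\tau^s$. It is *$p$-convex* if its modulus of convexity is at least $\tau^p/C$. Let $\sigma_k$ be independent uniform signs. The space $X$ has *type $s$*, respectively *cotype $p$*, if for all finite sequences

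$$\Big(\mathbb E\Big\|\sum\sigma_kx_k\Big\|^2\Big)^{1/2}\le C\Big(\sum\|x_k\|^s\Big)^{1/s},\quad\text{respectively}\quad\Big(\sum\|x_k\|^p\Big)^{1/p}\le C\Big(\mathbb E\Big\|\sum\sigma_kx_k\Big\|^2\Big)^{1/2}.$$

We denote by $t_X$ the supremum of the types and by $c_X$ the infimum of the cotypes.

$X$ is a *UMD space* if there is a constant $\beta_X$ with

$$\mathbb E\Big\|\sum\epsilon_kd_k\Big\|^2\le\beta_X^2\,\mathbb E\Big\|\sum d_k\Big\|^2$$

for all finite martingale difference sequences $(d_k)$ and all fixed signs $\epsilon_k$. The same then holds for every moment in $(1,\infty)$, with another constant. UMD spaces are reflexive, have UMD duals and satisfy $t_X>1$, $c_X<\infty$, see [9].

The following facts are known.

**Proposition 2.1.**

(a) *Let $X$ be infinite-dimensional and uniformly convex. Then $1/t_X+1/c_{X^*}=1$, and there is $C_0\ge1$ with the following property. For $E\in\{X,X^*\}$ and all $n,N$ there are operators $\alpha_i:\ell_2^N\to E$ and $\pi_i:E\to\ell_2^N$, $i=1,\dots,n$, with*

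$$\pi_i\alpha_i=I,\qquad\|\pi_i\|\le C_0,\qquad\Big\|\sum_i\alpha_iu_i\Big\|\le\Big(\sum_i|u_i|^{c_E}\Big)^{1/c_E}.$$

(b) *Given $d,J,L$ and $\delta>0$, the following holds for all large $N$. For any $J$ real $L$-Lipschitz functions on the unit sphere of $\ell_2^N$ there is a $d$-dimensional subspace on whose unit sphere each function is within $\delta$ of its mean over the whole sphere.*

(c) *Suppose that $X$ has an equivalent $s$-smooth norm and an equivalent $p$-convex norm, or that $X$ is a UMD space of type $s$ and cotype $p$. Then all finite martingale difference sequences satisfy*

$$\frac1C\sum\mathbb E\|d_k\|^p\le\mathbb E\Big\|\sum d_k\Big\|^p\le C\,\mathbb E\Big(\sum\|d_k\|^s\Big)^{p/s}.\tag{2.1}$$

In (a), both spaces are K-convex by PISIER [18], which gives the duality of the indices. By MAUREY, PISIER [12], $E$ contains 2-isomorphic copies of $\ell_{c_E}^{nN'}$ for all $N'$. Split such a copy into $n$ coordinate blocks. By K-convexity and FIGIEL, TOMCZAK-JAEGERMANN [5], for large $N'$ each block contains a 2-isomorphic copy of $\ell_2^N$ that is complemented in $E$ with a uniform constant. Part (b) is Milman's consequence of the concentration of measure, see [13]. For (c) see [17, 19, 9].

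The proof of the next result splits a stationary Markov chain into a forward and a backward martingale. This device was used by NAOR, PERES, SCHRAMM, SHEFFIELD [14] in their work on Markov type.

**Proposition 2.2.** *Under either hypothesis of proposition 2.1 (c), $X$ has an equivalent norm that is both $s$-smooth and $p$-convex.*

*Proof.* Put $Df(x,h)=\frac12\big(f(x+h)+f(x-h)\big)-f(x)$. We claim that, for a large constant $\Lambda$, every finite set $S\subset B_X$ carries a real function $f$ with

$$\|h\|^p\le Df(x,h)\le\Lambda\|h\|^s\quad\text{whenever }x,\ x\pm h\in S.\tag{2.2}$$

Suppose this finite system of linear inequalities has no solution. By Farkas' lemma there are weights $\mu(x,h),\nu(x,h)\ge0$ on the admissible pairs with

$$\sum\mu\,Df=\sum\nu\,Df\quad\text{for all }f,\qquad\sum\mu\|h\|^p>\Lambda\sum\nu\|h\|^s.\tag{2.3}$$

We may take the weights even in $h$ and scale them so that $\sum\mu\|h\|^p=\Lambda$. Then $\sum\nu\|h\|^s<1$. So there is a strictly positive probability vector $m$ on $S$ with

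$$m(x)\ge\sum_h\nu(x,h)\|h\|^s.$$

For each admissible pair draw a red edge from $x$ to $x+h$ with weight $\mu(x,h)/N$, and a blue edge from $x+h$ to $x$ with weight $\nu(x,h)/N$. By evenness, the identity in (2.3) remains true with $f(x+h)-f(x)$ in place of $Df$. Applied to indicator functions, it shows that inflow equals outflow at every vertex. For large $N$ we can add uncoloured loops so that both equal $m(x)$ at each $x$.

Let $x_0$ have law $m$. Take $N$ steps $x_0,\dots,x_N$, each along an outgoing edge chosen with probability proportional to its weight. This chain is stationary. In reversed time it chooses incoming edges with probabilities proportional to their weights.

Let $r_k=x_k-x_{k-1}$ if the $k$-th edge is red and $r_k=0$ otherwise. Define $b_k$ in the same way for blue edges. By evenness, $(r_k)$ is a martingale difference sequence, and $(b_k)$ is one in reversed time. Stationarity gives $\sum\mathbb E\|r_k\|^p=\Lambda$.

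We have $\|b_k\|\le1$, and the conditional expectation of $\|b_k\|^s$ given $x_k$ and the later edges is at most $1/N$. Since $e^t\le1+2t$ on $[0,1]$, it follows that

$$\mathbb E\exp\Big(\sum\|b_k\|^s\Big)\le(1+2/N)^N\le e^2.$$

The right half of (2.1) yields $\mathbb E\|\sum b_k\|^p\le C$. But $\sum r_k=x_N-x_0-\sum b_k$ and $\|x_N-x_0\|\le2$. The left half of (2.1) now gives $\Lambda\le C$, with $C$ independent of $S$ and $\Lambda$. This proves the claim.

If $S=-S$ contains $0$, we may replace $f$ by its even part and subtract $f(0)$. Then (2.2) with $x=0$ gives $\|h\|^p\le f(h)\le\Lambda\|h\|^s$. By Tychonoff's theorem there is an even function $f:B_X\to[0,\Lambda]$ with $f(0)=0$ that satisfies (2.2) on all of $B_X$. Being bounded and midpoint convex, $f$ is convex in the open ball and $L$-Lipschitz on $\frac34B_X$ for some $L\ge1$.

Put $\omega=4^{-p}$. The set $\{f\le\omega\}\subset\frac14B_X$ is the unit ball of an equivalent norm $\|\cdot\|_0$. Convexity and $f(0)=0$ give

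$$\|z\|_0\le\max\{1,f(z)/\omega\}\quad\text{for }\|z\|<1.\tag{2.4}$$

If $\|x\pm h\|_0\le1$, then $f(x)\le\omega-\|h\|^p$. Hence $f((1+t)x)\le\omega$ for $t=\|h\|^p/L$, and $\|x\|_0\le1-t/2$. So the new norm is $p$-convex.

Now let $\|x\|_0=1$, so that $f(x)=\omega$, and take $x^*\in\partial f(x)$. Then $\|x^*\|\le L$ and $\langle x^*|x\rangle\ge\omega$. For small $h$ put $\tau=\langle x^*|h\rangle/\langle x^*|x\rangle$ and write

$$x\pm h=(1\pm\tau)(x+h_\pm),\qquad\langle x^*|h_\pm\rangle=0,\qquad\|h_\pm\|\le C\|h\|.$$

Since $f(x-h_\pm)\ge\omega$, inequality (2.2) gives $f(x+h_\pm)\le\omega+C\|h\|^s$. By (2.4), $\|x+h\|_0+\|x-h\|_0\le2+C\|h\|^s$. For $h$ bounded away from zero the same follows from the triangle inequality. So the new norm is $s$-smooth. ∎

## 3. Metric and Bregman Projections

Let $X$ be smooth and uniformly convex, and let $J_p$ be the derivative of $\frac1p\|\cdot\|^p$. The Bregman distance is

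$$\Delta_p(x,x')=\tfrac1p\|x'\|^p-\tfrac1p\|x\|^p-\langle J_p(x)|x'-x\rangle.$$

The Bregman projection $z=\Pi_K^p(x_0)$ minimizes $\Delta_p(x_0,\cdot)$ over a closed convex set $K\neq\emptyset$. For $x_0=0$ it is the metric projection. By [21, proposition 3.5],

$$\Delta_p(z,x)\le\Delta_p(x_0,x)-\Delta_p(x_0,z)\quad\text{for all }x\in K.\tag{3.1}$$

If $X$ is $s$-smooth and $p$-convex, the inequalities of XU, ROACH [25] give

$$\|x-x'\|^p\le C_1\Delta_p(x,x'),\qquad\Delta_p(x,x')\le C_2\|x-x'\|^s,\tag{3.2}$$

the first for all $x,x'$ and the second for $x,x'\in12B_X$.

For a closed subspace $Z\subset X$, $a\in X$ and $b\in X^*$, Fenchel duality gives

$$L(a,b):=\min_{x\in a+Z}\Big(\tfrac12\|x\|^2-\langle b|x\rangle\Big)=\max_{\mu\in Z^\perp}\Big(\langle\mu|a\rangle-\tfrac12\|b+\mu\|^2\Big).\tag{3.3}$$

The optimal points satisfy $\|b+\mu\|=\|x\|$. This is the correspondence between Bregman projections onto $a+Z$ and onto $b+Z^\perp$ from [21, proposition 3.7]. In the form (3.3) it does not need smoothness.

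We use (3.3) to find a place where the unit sphere is nearly flat in many directions and sharply bent in many others.

**Definition 3.1.** An *$(\varepsilon,R,R^*)$-edge* of dimension $d$ and bound $C_0\ge1$ consists of a functional $\xi\in X^*$ and operators $\pi,\gamma:X\to\ell_2^d$, $\iota:\ell_2^d\to X$ of norm at most $C_0$ such that:

(i) $\gamma\iota=I$, $\pi\iota=0$ and $\xi\circ\iota=0$;

(ii) for every $|u|\le R$ there is $x$ with $\|x\|\le1+\varepsilon$, $\langle\xi|x\rangle=1$, $\pi x=u$ and $\gamma x=0$;

(iii) $\|x\|\ge\langle\xi|x\rangle+R^*|\gamma x|$ for all $x\in X$.

**Example 3.2.** Let $1<r<\infty$, $r\neq2$, have conjugate exponent $r'$, and let $l\ge\max\{r,r'\}$ be even. There are $l$-wise independent uniform signs $\rho_1,\dots,\rho_d$ on a uniform probability space $\Omega$ with at most $(2d)^l$ points. Put $\rho(u)=\sum u_i\rho_i$ and $\hat x=(\mathbb E\,x\rho_i)_i$. By Khintchine's inequality for the $l$-th moment, these maps are bounded between $\ell_2^d$ and $L_r(\Omega)$, independently of $d$. Let $X=L_r(\Omega)\oplus_rL_r(\Omega)$ and $\langle\xi|x\rangle=\mathbb Ex_1$.

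(a) For $r>2$ take $\pi x=\hat x_2$, $\gamma x=\hat x_1$, $\iota v=(\rho(v),0)$ and the points $x=(1,\rho(u))$. Then $\|x\|^r\le1+C|u|^r$ and $\|\xi+\gamma^*w\|^2\le1+|w|^2$.

(b) For $r<2$ take $\pi x=\hat x_1$, $\gamma x=\hat x_2$, $\iota v=(0,\rho(v))$ and the points $x=(1+\rho(u),0)$. Then $\|x\|^2\le1+|u|^2$ and $\|\xi+\gamma^*w\|^{r'}\le1+C|w|^{r'}$.

Rescaling $\xi$ and $x$ by factors $1+O(\varepsilon)$ gives an edge with $R=\varepsilon^{1/\max\{r,2\}}/C$ and $R^*=\varepsilon^{1/\max\{r',2\}}/C$.

In a general space, cotype produces flat places and type produces bent ones. The difficulty is to find both at the same point.

**Proposition 3.3.** *Let $X$ be infinite-dimensional and uniformly convex, with $C_0$ as in proposition 2.1. For every $d$ and $0<\varepsilon\le1$ there is an edge of dimension $d$ and bound $C_0$ with*

$$R=\tfrac1{80}\,\varepsilon^{1/c_X},\qquad R^*=\tfrac1{80}\,\varepsilon^{1-1/t_X}.$$

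*Proof.* Put $n=\lceil41/\varepsilon\rceil$, $\varrho=n^{-1/c_X}$ and $\varrho^*=n^{-1/c_{X^*}}$. The order of the following choices matters.

First take $N$ large in terms of $n,d$, and let $\alpha_i,\pi_i$ be given by proposition 2.1 (a) for $X$. Fix $a_0\in X$ and a functional $\xi_0$ of norm one with $\langle\xi_0|a_0\rangle=\|a_0\|=3$. Set

$$Z=\mathcal N(\xi_0)\cap\bigcap_i\mathcal N(\pi_i),$$

so that $\dim Z^\perp\le nN+1$. Then take $N^*$ large in terms of $n,d,N$ and apply proposition 2.1 (a) to $X^*$. By reflexivity we obtain $\gamma_j:X\to\ell_2^{N^*}$ and $\iota_j:\ell_2^{N^*}\to X$ with $\gamma_j\iota_j=I$ and $\|\iota_j\|\le C_0$, where the $\gamma_j^*$ satisfy the upper $c_{X^*}$-estimate.

Consider (3.3) for $\|a\|\le4$ and $\|b\|\le1$. There $-\frac12\le L\le12$, and the optimal points satisfy $\|x\|\le6$ and $\|\mu\|\le7$. In particular $L$ is 7-Lipschitz in each variable on this set.

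*Step 1: a common good position.* Let $u_i,w_j$ be independent and uniform on the Euclidean unit spheres. Put

$$a_i=a_0+\varrho\sum_{l\le i}\alpha_lu_l,\qquad b_j=\varrho^*\sum_{l\le j}\gamma_l^*w_l.$$

Then $\|a_i-a_0\|\le1$ and $\|b_j\|\le1$. Inserting $L(a_i,b_j)$ and telescoping in $i$ and in $j$, we get

$$\sum_{i,j=0}^{n-1}\mathbb E\big[L(a_{i+1},b_j)-L(a_i,b_{j+1})\big]\le25n.$$

So there are indices $i,j$ and values $a,b$ of $a_i,b_j$ such that

$$\mathbb E_uL(a+\varrho\alpha u,b)-\mathbb E_wL(a,b+\varrho^*\gamma^*w)\le25/n.\tag{3.4}$$

Here and below $\alpha,\pi$ stand for $\alpha_{i+1},\pi_{i+1}$, and $\gamma,\iota$ for $\gamma_{j+1},\iota_{j+1}$.

*Step 2: from averages to subspaces.* By proposition 2.1 (b) there is $F_0\subset\ell_2^N$ of dimension $d+2$ on whose unit sphere $L(a+\varrho\alpha u,b)$ is within $1/n$ of its mean. Let $x_u\in a+\varrho\alpha u+Z$ be the corresponding minimizer in (3.3).

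Take a $1/n$-net of the ball of radius 7 in $Z^\perp$ whose size is bounded in terms of $n,N$. By proposition 2.1 (b) there is $G_0\subset\ell_2^{N^*}$ of dimension $5^d+2d+1$ on whose unit sphere the functions

$$L(a,b+\varrho^*\gamma^*w)\quad\text{and}\quad\tfrac12\|b+\mu+\varrho^*\gamma^*w\|^2\quad(\mu\text{ in the net})$$

are all within $1/n$ of their means.

Fix a unit vector $w_0\in G_0$. Choose $\mu$ in the net within $1/n$ of a maximizer for $L(a,b+\varrho^*\gamma^*w_0)$, and put $x^*=b+\mu$. The maximized expression is 12-Lipschitz in $\mu$. Hence all unit vectors $w\in G_0$ satisfy

$$\langle\mu|a\rangle-\tfrac12\|x^*+\varrho^*\gamma^*w\|^2\ge\mathbb E_{w'}L(a,b+\varrho^*\gamma^*w')-15/n.\tag{3.5}$$

Let $\nu$ be the maximum of $\|x^*+\varrho^*\gamma^*w\|$ over these $w$. Then $\|x^*\|\le\nu\le8$.

Let $F\subset F_0$ be $d$-dimensional and orthogonal to $\pi a$ and $\alpha^*\mu$, with orthogonal projection $P_F$. For unit vectors $u\in F$ we have $P_F\pi x_u=\varrho u$ and $\langle\mu|x_u\rangle=\langle\mu|a\rangle$. Thus (3.4) and (3.5) give

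$$\tfrac12\|x_u\|^2+\tfrac12\nu^2\le\langle x^*|x_u\rangle+41/n\le\langle x^*|x_u\rangle+\varepsilon.\tag{3.6}$$

*Step 3: normalization.* Since $\|x_u\|\ge\langle\xi_0|x_u\rangle\ge2$, inequality (3.6) implies

$$\langle x^*|x_u\rangle\ge1\quad\text{and}\quad\nu\|x_u\|\le(1+\varepsilon)\langle x^*|x_u\rangle.$$

Put $\xi=x^*/\nu$ and $\tilde x_u=x_u/\langle\xi|x_u\rangle$. Then

$$\|\tilde x_u\|\le1+\varepsilon,\qquad\langle\xi|\tilde x_u\rangle=1,\qquad P_F\pi\tilde x_u=t_uu\quad\text{with }t_u\ge\varrho/6.$$

Let $\mathcal U$ be a $\frac12$-net of the unit sphere of $F$ with at most $5^d$ points. Comparing support functions, we see that the convex hull of $\{t_uu\mid u\in\mathcal U\}$ contains the ball of radius $\varrho/12$ in $F$.

Choose a $d$-dimensional subspace $G\subset G_0$ that is orthogonal to all $\gamma\tilde x_u$, $u\in\mathcal U$, and on which $P_F\pi\iota$ and $\xi\circ\iota$ vanish. Then $\xi$, $P_F\pi$, $P_G\gamma$ and $\iota|_G$ satisfy (i). Convex combinations of the $\tilde x_u$ give (ii) with radius $\varrho/12$. Since $\|\xi+(\varrho^*/\nu)\gamma^*w\|\le1$ for unit vectors $w\in G$, we obtain (iii) with the constant $\varrho^*/8$. Finally, $n\le42/\varepsilon$ and $c_X,c_{X^*}\ge2$ give $\varrho/12\ge R$ and $\varrho^*/8\ge R^*$. ∎

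## 4. Lower Bounds for Arbitrary Methods

Let $\mathcal P(\kappa)$ be the class of problems $(A,y)$ with (1.1) and $1\le\|x^\dagger\|\le2$. A *method* knows $X,Y,\kappa$ and $y$. It adaptively requests values $Ax$ or $A^*w$ and finally returns a point of $X$. Its rules are measurable and otherwise arbitrary, and they may be randomized.

We begin with a Euclidean lemma. Conditioning a Gaussian matrix on adaptive queries is a standard technique, see for instance BRAVERMAN ET AL. [2].

**Lemma 4.1.** *Let $k\ge3$, $m=k^2+k$ and $d=k^2+2k$. Let $T$ be an $m\times d$ matrix with independent $N(0,1/m)$ entries, and let $e\in\mathbb R^m$ be a fixed unit vector.*

(a) *With probability at least $4/5$, we have $\|T\|\le30$ and $Tu=e$ has a solution with $|u|\le5\sqrt k$.*

(b) *If $u$ is computed from at most $k-3$ adaptive products with $T$ or $T^\top$, then $\mathbb E|Tu-e|^{-2}\le8k$.*

*Proof.* (a) We have $\mathbb E\|T\|\le1+\sqrt{d/m}\le3$. The formula for the mean of an inverse Wishart matrix gives $\mathbb E|T^+e|^2=m/(d-m-1)\le2k$. Apply Markov's inequality twice.

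(b) We may fix the internal randomness and append the query $Tu$. We keep subspaces $V\subset\mathbb R^d$ and $W\subset\mathbb R^m$ such that $T|_V$ and $T^\top|_W$ have been revealed and $TV\subset W$. Given the revealed information, the block of $T$ from $V^\perp$ to $W^\perp$ is still Gaussian with the original variance. We also keep a vector $\lambda\in W$ with

$$\langle\lambda|e\rangle=1,\qquad h:=T^\top\lambda\perp V.$$

Initially $V=\{0\}$, $W=\operatorname{span}\{e\}$ and $\lambda=e$.

A product with $T^\top$ only enlarges $W$. A new product with $T$ adds a unit vector $v\perp V$ to $V$. We then add $g=P_{W^\perp}Tv$ to $W$ and also reveal

$$T^\top g=|g|^2v+|g|g'.$$

Conditionally on the past, $g$ and $g'$ are independent centred Gaussian vectors with covariance $I/m$ in $W^\perp$ and $(V+\mathbb Rv)^\perp$. With $a=\langle h|v\rangle$ we update

$$\lambda'=\lambda-ag/|g|^2,\qquad h'=h-av-ag'/|g|.$$

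This preserves the required properties.

Before each query $\dim W\le k-2$, so $\mathbb E|g|^{-2}\le m/k^2$. Also $\mathbb E|g'|^2\le d/m$. With $\vartheta=d/k^2=1+2/k$ we obtain, conditionally on the past,

$$\mathbb E|h'|^2\le|h|^2-a^2+\vartheta a^2\le\vartheta|h|^2,\qquad\mathbb E|\lambda'|^2\le|\lambda|^2+\vartheta|h|^2.$$

Initially $\mathbb E|h|^2\le\vartheta$. After at most $k-2$ queries we therefore have $\mathbb E|\lambda|^2\le k\vartheta^k\le8k$. At the end $u\in V$, so $\langle\lambda|e-Tu\rangle=1$ and $|Tu-e|^{-1}\le|\lambda|$. ∎

**Proposition 4.2.** *Let $X$ be uniformly convex, $Y$ infinite-dimensional, $n\ge1$ and $k=3n+3$. Suppose that $X$ has an $(\varepsilon,R,R^*)$-edge of dimension $k^2+2k$ and bound $C_0$, where $\varepsilon\le1$. Let $\tau=\kappa/(192C_0^2)\ge1$.*

*Suppose that a method uses at most $n$ applications and, for every problem in $\mathcal P(\kappa)$, returns with probability at least $1/2$ a point within distance $R/(5400C_0)$ of some $\hat x\in M$ with $\|\hat x\|\le\|x^\dagger\|+2\varepsilon$. Then*

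$$3n+3\ge\frac{\tau RR^*}{270\,\varepsilon}.\tag{4.1}$$

*Proof.* Take $T$ and $e$ from lemma 4.1. Keep only the first $m$ coordinates of $\gamma$ and restrict $\iota$ accordingly. This preserves (i)–(iii). With $t=R/(5\sqrt k)$ consider the equation

$$A_Tx:=\big(\langle\xi|x\rangle,\ \gamma x-\tau T\pi x\big)=(1,-\tau te)\quad\text{in }\ell_2^{m+1}.\tag{4.2}$$

Assume that the event in lemma 4.1 (a) occurs. By (iii), $\|\xi\|\le1$, so $\|A_T\|\le32C_0\tau$. Let $x_c$ be a point given by (ii) for $u=0$. By (i), the operator $Q(a,v)=ax_c+\iota v$ is a right inverse of $A_T$ with $\|Q\|\le3C_0$. Hence

$$\operatorname{dist}(x,\mathcal N(A_T))\le3C_0|A_Tx|.$$

Dvoretzky's theorem gives $j:\ell_2^{m+1}\to Y$ with $|z|/2\le\|jz\|\le|z|$. Applying $j/(32C_0\tau)$ to (4.2) produces an equation $Ax=y$ with the same solution set $M$ and with (1.1).

By (ii), applied to $t$ times the solution in lemma 4.1 (a), we have $\|x^\dagger\|\le1+\varepsilon$. By (iii),

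$$\|x\|\ge1+\tau R^*|T\pi x-te|\quad\text{for all }x\in M.\tag{4.3}$$

So the problem belongs to $\mathcal P(\kappa)$. The vector $y$ does not depend on $T$, and each application of $A$ or $A^*$ costs one product with $T$ or $T^\top$.

Run the method for at most $n$ applications. With probability at least $2/5$ the above event occurs and the method returns a point $x$ as in the hypothesis. Put $\tilde u=\pi x/t$ and $\hat u=\pi\hat x/t$. If (4.1) fails, then (4.3) gives

$$|T\hat u-e|\le\frac{15\sqrt k\,\varepsilon}{\tau RR^*}\le\frac1{18\sqrt k},\qquad\text{while}\qquad|\tilde u-\hat u|\le\frac{\sqrt k}{1080}.$$

We improve $\tilde u$ by a Chebyshev iteration. Define a polynomial $\phi$ of degree $n$ by

$$z\,\phi(z^2)=\frac{30}{2n+1}\sin\big((2n+1)\arcsin(z/30)\big).$$

Then $\phi(0)=1$, and on $[0,30]$ we have $|\phi(z^2)|\le1$ and $|z\phi(z^2)|\le60/k$. With $2n$ further products we compute $u$ such that $Tu-e=\phi(TT^\top)(T\tilde u-e)$. Therefore

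$$|Tu-e|\le|T\hat u-e|+\frac{60}k|\tilde u-\hat u|\le\frac1{9\sqrt k}.$$

We have used at most $3n=k-3$ products, and $\mathbb E|Tu-e|^{-2}\ge\frac25\cdot81k$. This contradicts lemma 4.1 (b). ∎

**Remark 4.3.** The right inverse $Q$ does not depend on $T$. So an exact solution of (4.2) is known in advance, and $I-QA_T$ is a linear projection onto the nullspace with norm $O(\kappa)$. The whole cost comes from minimizing the norm.

## 5. Sequential Subspace Optimization Methods

In this section $X$ and $Y$ are UMD spaces and (1.1) holds with $\kappa\ge1$. As in [21], we enclose $M$ in intersections of hyperplanes

$$H(w)=\{x\in X\mid\langle A^*w|x\rangle=\langle w|y\rangle\}$$

and project onto them. The directions $w$ are chosen by a rule based on the function of BURKHOLDER [3]. FOSTER, RAKHLIN, SRIDHARAN [6] use such functions to design online learning algorithms.

**Lemma 5.1.** *Let $K_1\supset K_2\supset\dots$ be nonempty closed convex subsets of $z_0+\rho B_X$. One can choose $z_k\in K_k$, depending only on $z_0,K_1,\dots,K_k$, such that for all $n$*

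$$\mathbb E\Big\|\sum_{k=1}^n\sigma_k(z_k-z_{k-1})\Big\|^2\le\beta_X^2\rho^2.$$

*Proof.* We may assume $z_0=0$. Define

$$U(x,h)=\inf\mathbb E\Big(\beta_X^2\Big\|x+\sum d_k\Big\|^2-\Big\|h+\sum\epsilon_kd_k\Big\|^2\Big),$$

the infimum being over all finite, finitely valued martingale difference sequences with mean zero and all fixed signs. Then $U(0,0)=0$ and $U(x,h)\le\beta_X^2\|x\|^2-\|h\|^2$. Moreover $U$ is even in $x$ and concave in $h$. For $\epsilon=\pm1$ we have

$$U(x,h)\le\tfrac12U(x+d,h+\epsilon d)+\tfrac12U(x-d,h-\epsilon d).\tag{5.1}$$

To see this, start with a fair step $\pm d$ and continue on the two branches with arbitrary martingales, run during disjoint time intervals.

Applying (5.1) at $(0,0)$, first with one sign and then with the other, shows that $U$ is also bounded below on bounded sets. Averaging (5.1) over $\epsilon$ and using concavity in $h$ shows that $U$ is midpoint convex in $x$. Thus $U$ is Lipschitz on bounded sets and convex in $x$, and $d\mapsto U(x+d,h+\epsilon d)$ is convex.

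Put $S_k=\sum_{j\le k}\sigma_j(z_j-z_{j-1})$. We choose the points inductively so that

$$\mathbb EU(x,S_k)\ge\mathbb EU(z_k,S_k)\ge0\quad\text{for all }x\in K_k.\tag{5.2}$$

For $k=0$ this holds with $K_0=X$, by evenness and convexity. Given $z_k$, let

$$\Phi(x,z)=\mathbb EU\big(x,S_k+\sigma_{k+1}(z-z_k)\big).$$

The function $\Phi(x,z)-\Phi(z,z)$ is continuous, convex in $x$, concave in $z$ and zero on the diagonal. The minimax theorem on the weakly compact set $K_{k+1}$ gives $z_{k+1}\in K_{k+1}$ with $\Phi(x,z_{k+1})\ge\Phi(z_{k+1},z_{k+1})$ for all $x\in K_{k+1}$. This is the first inequality in (5.2).

For the second, put $d=z_{k+1}-z_k$ and $\chi(a,b)=\Phi(z_k+ad,z_k+bd)$. This function is even in $b$ and convex in the direction $(1,1)$. For $0<t\le1/2$, the induction hypothesis and convexity give

$$\begin{aligned}\chi(0,0)\le\chi(2t,0)&\le(1-t)\chi(t,-t)+t\chi(1+t,1-t)\\&\le(1-t)^2\chi(0,0)+t(1-t)\chi(1,1)+t\chi(1+t,1-t).\end{aligned}$$

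Subtract $(1-t)^2\chi(0,0)$, divide by $t$ and let $t\to0$. This yields $\chi(1,1)\ge\chi(0,0)\ge0$ and proves (5.2). Finally,

$$0\le\mathbb EU(z_n,S_n)\le\beta_X^2\rho^2-\mathbb E\|S_n\|^2.\qquad∎$$

**Method 1.** Let $K\subset z_0+\rho B_X$ be closed and convex with $z_0\in K$, and let $\delta>0$.

(S0) Set $w_0=0$ and $k=1$.

(S1) Compute $r_{k-1}=y-Az_{k-1}$. If a convex combination $x$ of $z_0,\dots,z_{k-1}$ satisfies $\|Ax-y\|\le\delta$, return $x$.

(S2) Choose $w_k\in\{w\in B_{Y^*}\mid\langle w|r_j\rangle\ge\delta\text{ for }j<k\}$ by lemma 5.1, applied in $Y^*$. Compute $A^*w_k$.

(S3) If $K_k=K\cap H(w_1)\cap\dots\cap H(w_k)$ is empty, return these hyperplanes. Otherwise choose $z_k\in K_k$ by lemma 5.1, increase $k$ and go to (S1).

The set in (S2) is nonempty by the Hahn–Banach theorem, because the test in (S1) has failed.

**Lemma 5.2.** *Method 1 stops after at most $2+2\beta_X\beta_{Y^*}\rho/\delta$ applications. If $K\cap M\ne\emptyset$, it stops in (S1).*

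*Proof.* Suppose that $n$ rounds are completed. Since $\langle w_j|r_k\rangle=0$ for $j\le k$,

$$\langle w_k-w_{k-1}|A(z_k-z_{k-1})\rangle=\langle w_k-w_{k-1}|r_{k-1}-r_k\rangle=\langle w_k|r_{k-1}\rangle\ge\delta.$$

By the Cauchy–Schwarz inequality and lemma 5.1,

$$n\delta\le\mathbb E\Big\langle\sum_{k\le n}\sigma_k(w_k-w_{k-1})\,\Big|\,A\sum_{k\le n}\sigma_k(z_k-z_{k-1})\Big\rangle\le\beta_{Y^*}\beta_X\rho.$$

The last assertion holds because every $H(w)$ contains $M$. ∎

The outer iteration is a level method in the sense of LEMARÉCHAL, NEMIROVSKII, NESTEROV [10]. LOGINOV ET AL. [11] also combine level cuts with a stable selection from nested sets, in their case the Steiner point.

Let $X$ be $s$-smooth and $p$-convex, and assume $\|x_0\|\le2$ and $\operatorname{dist}(0,M)\le2$. Put

$$f=\Delta_p(x_0,\cdot),\qquad f^\dagger=\min_Mf,\qquad g_0=2^{p+1}.$$

Then $0\le f^\dagger\le g_0$ and $\{f\le g_0\}\subset8B_X$. We take $C_2\ge g_0$ in (3.2) and set

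$$\rho(g)=(C_1g)^{1/p},\qquad\delta(g)=\frac1\kappa\Big(\frac g{40C_2}\Big)^{1/s}.$$

**Method 2.**

(S0) Set $H=X$, $\ell=0$ and $g=g_0$.

(S1) Compute $z=\Pi_H^p(x_0)$. If $g\le\varepsilon$, return $z$.

(S2) Let $K=\{x\in H\mid f(x)\le\ell+g/2\}$. If $K\ne\emptyset$, run method 1 with $K$, $z$, $\rho(g)$ and $\delta(g)$.

(S3) If $K$ is empty or hyperplanes were returned, replace $\ell$ by $\ell+g/4$ and intersect $H$ with the returned hyperplanes.

(S4) Replace $g$ by $3g/4$ and go to (S1).

By [21, proposition 3.12], step (S1) is a finite-dimensional minimization over the span of the search directions $A^*w$ found so far.

**Proposition 5.3.** *Under the above assumptions let $\theta=1/s-1/p>0$ and $0<\varepsilon\le1$.*

(a) *Method 2 uses at most $C\kappa\varepsilon^{-\theta}$ applications and returns $z$ with $\Delta_p\big(z,\Pi_M^p(x_0)\big)\le\varepsilon$.*

(b) *With at most $C\kappa\varepsilon^{-\theta}$ further applications one obtains $x$ with $\operatorname{dist}(x,M)\le\varepsilon$ and $f(x)\le f^\dagger+2\varepsilon$.*

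*Proof.* (a) We show that the method preserves

$$M\subset H,\qquad\ell\le\min_Hf\le f^\dagger\le\ell+g\le g_0.\tag{5.3}$$

By (3.1) and (3.2), the set $\{x\in H\mid f(x)\le\ell+g\}$ lies in $z+\rho(g)B_X$. Also $z\in K$ if $K\neq\emptyset$. So the call in (S2) is admissible.

If $\ell$ is increased in (S3), then $f$ exceeds the old level $\ell+g/2$ on the new set $H$, and (5.3) persists.

For the other case let $x,x+h\in H$ with $\|x\|\le8$ and $\|h\|\le1$. Since $H$ is affine, $x-4h\in H$. By (3.2),

$$\begin{aligned}f(x+h)&\le f(x)+\langle f'(x)|h\rangle+C_2\|h\|^s,\\\ell\le f(x-4h)&\le f(x)-4\langle f'(x)|h\rangle+16C_2\|h\|^s.\end{aligned}$$

Eliminating the derivative gives

$$f(x+h)\le f(x)+\tfrac14\big(f(x)-\ell\big)+5C_2\|h\|^s.\tag{5.4}$$

If method 1 returns $x\in K$, then by (1.1) there is $x+h\in M$ with $\|h\|\le\kappa\delta(g)$. Now (5.4) yields

$$f^\dagger\le\ell+g/2+g/8+g/8=\ell+3g/4,$$

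and again (5.3) persists.

By lemma 5.2, one pass costs at most $C\kappa g^{-\theta}$ applications. These costs form a geometric series with sum at most $C\kappa\varepsilon^{-\theta}$. At termination, (3.1) and (5.3) give $\Delta_p\big(z,\Pi_M^p(x_0)\big)\le f^\dagger-f(z)\le\varepsilon$.

(b) At termination $3\varepsilon/4\le g\le\varepsilon$. Run method 1 with $z$, $\rho(g)$ and $\delta(g)$ on the set $\{x\in H\mid f(x)\le\ell+g\}$, which meets $M$. It returns a point $x^0$ of this set with

$$\operatorname{dist}(x^0,M)\le d_0:=\kappa\delta(g)\le1/2.$$

Given $x^j\in H$ with $\operatorname{dist}(x^j,M)\le d_j:=2^{-j}d_0$, run method 1 on $H\cap(x^j+d_jB_X)$ with tolerance $d_j/(2\kappa)$. This costs at most $C\kappa$ applications and returns $x^{j+1}$ with $\operatorname{dist}(x^{j+1},M)\le d_{j+1}$.

After $O(\log(2/\varepsilon))$ such steps we have $x\in H$ with $\operatorname{dist}(x,M)\le\varepsilon$ and $\|x-x^0\|\le2d_0$. By (5.4), $f(x)\le\ell+7g/4\le f^\dagger+2\varepsilon$. ∎

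## 6. The Optimal Exponent

Let $N(\kappa,\varepsilon)$ be the least number of applications with which some method returns, for every problem in $\mathcal P(\kappa)$, an $\varepsilon$-optimal point with probability at least $1/2$. Define $N'(\kappa,\eta)$ in the same way for the requirement $\|x-x^\dagger\|\le\eta$.

**Theorem 6.1.** *Let $X$ and $Y$ be infinite-dimensional real Banach spaces.*

(a) *If $X$ is uniformly convex and $\theta_X>0$, there is $C$ such that for $\kappa\ge C$ and $0<\varepsilon,\eta\le1/C$*

$$N(\kappa,\varepsilon)\ge\frac\kappa C\,\varepsilon^{-(1/t_X-1/c_X)},\qquad N'(\kappa,\eta)\ge\frac\kappa C\,\eta^{-(c_X/t_X-1)}.$$

(b) *Let $X$ and $Y$ be UMD spaces, and let $X$ have type $s$ and cotype $p$ with $s<p$. Then $X$ has an equivalent norm that is $s$-smooth and $p$-convex. In every such norm, for $\kappa\ge1$ and $0<\varepsilon,\eta\le1$,*

$$N(\kappa,\varepsilon)\le C\kappa\,\varepsilon^{-(1/s-1/p)},\qquad N'(\kappa,\eta)\le C\kappa\,\eta^{-(p/s-1)},$$

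*and deterministic methods achieve these bounds.*

(c) *If $X$ and $Y$ are UMD spaces, then $\theta_X$ is the infimum of all $a>0$ for which some equivalent uniformly convex norm on $X$ gives $N(\kappa,\varepsilon)=O(\varepsilon^{-a})$ for every fixed $\kappa$.*

*Proof.* (a) The edges of proposition 3.3 exist in every dimension and satisfy $RR^*/\varepsilon=\varepsilon^{-\theta_X}/6400$. An $\varepsilon$-optimal point lies within $\varepsilon$ of some $\hat x\in M$ with $\|\hat x\|\le\|x^\dagger\|+2\varepsilon$. For small $\varepsilon$ we have $\varepsilon\le R/(5400C_0)$, so proposition 4.2 gives the first bound. For the second, choose $\varepsilon$ such that $\eta=R/(5400C_0)$ and take $\hat x=x^\dagger$.

(b) The norm exists by proposition 2.2. Apply proposition 5.3 with $x_0=0$, so that $f=\frac1p\|\cdot\|^p$ and $\Pi_M^p(0)=x^\dagger$. Since $\|x^\dagger\|\ge1$, the inequality $f(x)\le f^\dagger+2\varepsilon$ implies $\|x\|\le\|x^\dagger\|+2\varepsilon$. This gives the first bound. The second follows from $\|z-x^\dagger\|^p\le C_1\Delta_p(z,x^\dagger)$.

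(c) The indices $t_X$ and $c_X$ do not change under renorming. By (a) the infimum is at least $\theta_X$, which is trivial if $\theta_X=0$. By (b), with $s\uparrow t_X$ and $p\downarrow c_X$, it is at most $\theta_X$. ∎

**Example 6.2.** Let $1<r<\infty$, $r\ne2$. Let $X$ be $\ell_r$, $L_r(0,1)$, $W^{1,r}(0,1)$ or the Schatten class $S_r$, and let $Y$ be an infinite-dimensional UMD space. Then $X$ is a UMD space with $t_X=\min\{r,2\}$ and $c_X=\max\{r,2\}$, and its usual norm is $t_X$-smooth and $c_X$-convex. In the range of theorem 6.1 (a) the bounds therefore agree up to constants:

$$N(\kappa,\varepsilon)\asymp\kappa\,\varepsilon^{-|1/2-1/r|},\qquad N'(\kappa,\eta)\asymp\begin{cases}\kappa\,\eta^{-(2-r)/r},&r<2,\\\kappa\,\eta^{-(r-2)/2},&r>2.\end{cases}$$

By example 3.2 and proposition 4.2, the lower bounds already hold for $X=\ell_r^D$ with $D$ polynomial in $\kappa/\varepsilon$, respectively $\kappa/\eta$.

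## 7. Conclusions

In an infinite-dimensional uniformly convex space with $\theta_X>0$, no method computes metric projections at a linear rate that is uniform over all well-conditioned problems. The obstruction is an approximate edge of the unit ball, and it survives every uniformly convex renorming. For UMD spaces this obstruction determines the best exponent, and a sequential subspace method attains the optimal order in the classical examples.

Our bounds are worst-case bounds and count only applications of $A$ and $A^*$. We do not claim that the selections in lemma 5.1 are cheap to compute. We also leave open the optimal exponent without the UMD property, and the question of which spaces with $\theta_X=0$ admit linear convergence.
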